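# The Noisy TV Problem Is Exponentially Hard for Every Intrinsic Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Intrinsic motivation (IM) helps agents explore sparse-reward environments, but irrelevant noise can distract it. Optimality-preserving reward shaping ensures that such a "noisy TV" does not change which policies are optimal. We ask whether any intrinsic reward, shaped in any way, can also ensure that a good policy is found quickly. We prove that none can. We work in Exogenous Block MDPs, where an MDP with $S$ states, $A$ actions and horizon $H$ is observed through noise that the agent cannot influence. Suppose the agent knows this MDP and has a small class of critics containing the exact optimal Q-function. Learning still requires $\exp(\Omega(\sqrt{H\log A\log S}))$ episodes, already for two actions and $S$ polynomial in $H$. We give an upper bound that matches this exponent up to a constant factor. We also prove an $\exp(\Omega(H^{1/3}))$ lower bound when the agent's class of representations contains an exact bisimulation of the task. The same environments are learnable in polynomially many episodes if the noise is frozen or the agent can reset to visited states.

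## 1. Introduction

Agents in sparse-reward environments are often trained with an intrinsic reward for novelty or surprise (Pathak et al., 2017; Burda et al., 2019b). The standard example of how this can fail is the noisy TV, a source of endless novelty that has nothing to do with the task (Burda et al., 2019a).

One response is to convert the intrinsic reward into a form that leaves the optimal policies unchanged. Action-Dependent Optimality-Preserving Shaping (ADOPS) (Forbes et al., 2025) does this by checking the intrinsic reward against the agent's critics. Another response is to learn a representation that keeps only what matters for reward (Zhang et al., 2021). Both aim to make a task with a TV about as easy as the same task without one. Preserving optimality does not by itself achieve this, since it says nothing about how long learning takes.

Theory gives some reason for hope. Xie et al. (2023) showed that the noise is harmless when the critic class is closed under Bellman backups. They left open whether it is enough for the class to contain the optimal Q-function. Mhammedi et al. (2024) showed that this is enough if the agent can reset the environment to states it has visited.

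We show that it is not enough in ordinary online learning. Our contributions are as follows.

1. **No intrinsic reward solves the noisy TV problem, even if the critic class contains the exact critic.** Every agent needs $\exp(\Omega(\sqrt{H\log A\log S}))$ episodes (Theorem 5.3). This covers every combination of intrinsic reward, shaping method and learning algorithm. It also answers the question of Xie et al. in the negative, within their application to exogenous noise.

2. **An exact representation of the task does not remove the difficulty.** If the agent's decoder class contains an exact bisimulation, learning still takes $\exp(\Omega(H^{1/3}))$ episodes (Theorem 5.4).

3. **The first bound is the true cost.** A matching number of episodes suffices for arbitrary temporally correlated noise (Theorem 6.1).

## 2. Background and Related Work

We survey the literature here. Section 3 states the guarantees that our results should be compared with.

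### 2.1 Intrinsic Motivation and Reward Shaping

Ng et al. (1999) showed that potential-based shaping preserves optimal policies. Forbes et al. (2024a, 2024b) extended this to history-dependent intrinsic rewards, while Behboudian et al. (2022) decay the shaping term to zero. ADOPS allows the intrinsic return to depend on actions. Its ideal form uses the optimal value functions, and its practical form uses learned critics.

When the intrinsic reward is computed from experience, each of these methods is part of an agent in the sense of Section 3. Our lower bounds therefore apply to all of them.

### 2.2 Exogenous Noise

Efroni et al. (2022a) introduced Exogenous Block MDPs and gave a polynomial algorithm for nearly deterministic dynamics. Efroni et al. (2022b) allow stochastic dynamics when the observation is split into coordinates.

Exponential lower bounds are known under realizability of the optimal Q-function (Krishnamurthy et al., 2016; Weisz et al., 2021) and for selecting a state abstraction (Modi et al., 2020). Those constructions give the agent exponentially many states or actions to search. In ours, there can be two actions and polynomially many controllable states.

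Li (2026) proves an $\exp(\Theta(\sqrt H))$ rate for a different problem, learning from a realizable policy class with a given reset distribution. Our upper bound uses the same trade-off between the length and the number of time blocks.

### 2.3 Techniques We Build On

Hiding a latent variable behind a large random encoding is standard (Sekhari et al., 2021). Lemma 5.1 is a form of the limits of approximate inclusion-exclusion (Linial and Nisan, 1990), and its interpolation at perfect squares follows Špalek (2008). Our upper bound uses information gain and minimax duality, as in Russo and Van Roy (2016) and Foster et al. (2021).

## 3. Preliminaries and Previous Results

An *Exogenous Block MDP* (Ex-BMDP) has $A$ actions and time steps $t=0,\dots,H-1$. Its *endogenous state* $s_t$ follows an MDP with at most $S$ states per step. Its *exogenous state* $\xi_t$, the TV, is a Markov chain of any size that evolves independently of the endogenous states and the actions. The agent sees an observation $x_t$ whose law depends only on $(t,s_t,\xi_t)$. The observation determines $s_t$ and $\xi_t$, through maps that the agent does not know.

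Rewards $r_t(s_t,a_t)$ are nonnegative and sum to at most $1$ in each episode. Observations and rewards lie in known finite sets of arbitrary size. Policies may be randomized and may depend on the history. We write $J(\pi)$ for the expected return, $J^*$ for its maximum, and $Q^*,V^*$ for the optimal value functions. These depend on $x_t$ only through $s_t$.

An *agent* is any procedure that interacts for $T$ episodes and then outputs a policy $\hat\pi$. Its *error* is $J^*-\mathbb E J(\hat\pi)$. We place no limit on computation. All logarithms are natural.

### 3.1 Critic Classes

A finite class $\mathcal Q$ of $[0,1]$-valued functions of $(t,x,a)$ is *realizable* if it contains $Q^*$. Two guarantees are known for Ex-BMDPs. Both use the fact that the coverability coefficient is at most $SA$ (Xie et al., 2023).

- If $\mathcal Q$ is closed under Bellman backups, error $\varepsilon$ is attainable in $\mathrm{poly}(S,A,H,\log|\mathcal Q|,1/\varepsilon)$ episodes (Xie et al., 2023).
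- If $\mathcal Q$ is only realizable, a bound of the same form holds for agents that may reset to any previously visited state (Mhammedi et al., 2024).

### 3.2 Representation Classes

A map $\phi$ from observations to the states of a *task MDP* is a *bisimulation* if, from every reachable $x_t$ and for every action, the reward and the law of $\phi(x_{t+1})$ are those of the task MDP at $\phi(x_t)$. Such a map keeps everything needed to predict rewards under any sequence of actions. A class $\Phi$ containing a bisimulation onto a known task yields a realizable critic class of size at most $|\Phi|$.

## 4. General Conditions for Hiding a Task

Our TV shows many imitations of the task next to the real one. Since the TV cannot react to the agent, each imitation must be written down before the episode starts. This section gives conditions under which such imitations are good enough.

A *disguised task* has three finite parts.

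- A **console** $y_t$ is a controlled Markov chain with a fixed initial state. A *path* is a feasible sequence $(y_0,a_0,\dots,y_{H-1},a_{H-1})$.
- A **true label** $\ell_t$ and a **hidden register** $z_t\in\mathbb Z_R$ start from a given law. The pair $(\ell_{t+1},z_{t+1})$ is drawn from a kernel depending on $(t,y_t,\ell_t,z_t,a_t,y_{t+1})$. The reward is a function of $(t,y_t,\ell_t,a_t)$. Thus $s_t=(y_t,\ell_t,z_t)$ follows an MDP.
- A **decoy** is a random table that assigns a label to each pair $(t,y)$.

For a fixed path, both the true label and the decoy induce a law on label sequences. We require a set of *good* pairs (path, label sequence) and a number $\eta>0$ satisfying three conditions.

**(C1)** Each good pair has the same likelihood under the true label and under the decoy.

**(C2)** On good pairs of positive likelihood, the rewards equal some nonnegative function $r^0_t(y_t,a_t)$. Every policy for the console has $\mathbb E\sum_t r^0_t\le 1/8$.

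**(C3)** There is a set of *exceptional* paths that has probability at most $\eta$ under every policy for the console. Along each other fixed path, the decoy gives a good pair with probability at least $1-\eta$.

**Lemma 4.1.** *Suppose (C1)–(C3) hold. Let $P\ge2$ be the number of paths and let $m=\lceil(\log P)/\eta\rceil$. There is a finite family of Ex-BMDPs with endogenous state $(y_t,\ell_t,z_t)$ and the following properties. Each observation displays $y_t$ and a list of $m$ labels, and in each member one fixed position of the list holds the true label. For every agent with $T+1\le 1/(32\eta)$, some member has $\mathbb EJ(\hat\pi)\le 3/8$.*

*Proof.* We define the family, compare it with a process that has no true label, and bound the probability that the comparison fails.

Let $n=\lceil\eta^{-2}\rceil$. The exogenous state $\xi$ is uniform on $\{1,\dots,n\}$ and stays fixed during an episode. A member of the family specifies a position $i\in\{1,\dots,m\}$. For each $\xi$, it also specifies $m$ decoy tables and pads $\kappa_0(\xi),\dots,\kappa_{H-1}(\xi)\in\mathbb Z_R$. The observation is
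$$x_t=\big(t,\ \xi,\ y_t,\ \ell^1_t,\dots,\ell^m_t,\ z_t+\kappa_t(\xi)\big).$$
Here $\ell^i_t$ is the true label, and every other $\ell^j_t$ is the entry at $(t,y_t)$ of the $j$th table for $\xi$. In each member, $x_t$ determines $s_t$ and $\xi$.

Draw $i$ and the pads uniformly and the tables from the decoy law, all independently. Run the agent, and then run $\hat\pi$ for one further episode. Some value of $\xi$ repeats with probability at most $(T+1)^2/n\le1/8$. At this cost, we may assume that tables and pads are drawn afresh in every episode. The last coordinate of $x_t$ is then independent uniform noise.

Let $\mathbb P_i$ be the resulting law of the transcript given $i$. Let $\mathbb P_0$ be its law when all $m$ labels are decoys and the rewards are $r^0$. Let $G_i$ be the event that position $i$ gives a good pair in all $T+1$ episodes.

The probability of a transcript is a product of the agent's action probabilities, the console's transition probabilities, constants, and one label likelihood for each position and episode. By (C1) and (C2), $\mathbb P_i$ and $\mathbb P_0$ agree on every transcript in $G_i$. Under $\mathbb P_0$, once the tables and earlier episodes are fixed, the agent is just a policy for the console. So by (C2), the expected return of the last episode under $\mathbb P_i$ is at most
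$$1/8+\mathbb P_0(G_i^c).$$

Now consider one episode under $\mathbb P_0$. For a non-exceptional path $u$, let $X_u$ count the positions that fail to give a good pair along $u$. The tables are independent, so (C3) gives $\mathbb Ee^{X_u}\le e^{(e-1)m\eta}$. By Jensen's inequality,
$$\mathbb E\max_u X_u\le \log P+(e-1)m\eta\le 3m\eta .$$
This bound holds however the agent chooses its path. Adding the exceptional paths and summing over episodes gives
$$\frac1m\sum_{i=1}^m\mathbb P_0(G_i^c)\le4\eta(T+1)\le\frac18 .$$
The expected return, averaged over the family, is therefore at most $3/8$. ∎

## 5. Exponential Lower Bounds

We first describe the mechanism that both lower bounds use. Fix integers $K\ge1$, $D\ge(2K)^6$ and $W\ge D^4$, and set
$$\delta=1/D,\qquad \eta=D^{-K/2}.$$
The actions are $0,\dots,W$, and action $0$ behaves like action $1$ unless we say otherwise. Appendix A.2 reduces the number of actions to any $A\ge2$.

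### 5.1 A Trail of Clues

There are $W$ rooms. At each time, the player holds either nothing or a *clue* that names a room. Whenever the player holds a clue at a new time step, the room it names is drawn afresh and uniformly.

In a *move* of density $\rho\in[1/W,1]$, the player enters a room $a$. The player then holds a clue with probability
$$
g(\rho)=\begin{cases}
1 & \text{if the previous clue named } a,\\[2pt]
\dfrac{W\rho-1}{W-1} & \text{if it named another room,}\\[6pt]
\rho & \text{if there was no clue.}
\end{cases}\tag{1}
$$
In each case $g$ is affine in $\rho$. We also allow $\rho=0$ when the player has no clue.

A table can imitate a move exactly. For each time $t$, draw a uniform room $p_t$, and let every clue in the table at time $t$ name $p_t$. A *layer of density* $\rho$ for the move at time $t$ puts a clue in room $p_t$. It puts one in each other room independently with probability $(W\rho-1)/(W-1)$. A layer of density $0$ is empty. A player without a clue at time $t$ has learned nothing about $p_t$, so the labels along any fixed sequence of rooms follow (1).

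A *round* consists of $K$ moves and one *lottery* step. It has a hidden parameter $N$, whose law comes from the following lemma. The proof is in Appendix A.1.

**Lemma 5.1.** *There are a distribution $\nu$ on at most $K+1$ integers in $[1,D^2K^2]$ and a $\{0,1\}$-valued function $\sigma$ such that $\mathbb E_\nu\,\sigma(N)\le4\delta$ and*
$$\mathbb E_\nu[\sigma(N)\,p(N)]=(1-\delta)\,\mathbb E_\nu[p(N)]\tag{2}$$
*for every polynomial $p$ of degree at most $K$ with $p(0)=0$.*

Each move of a round has one of three *modes*. Until a bright move has occurred, each move is *bright* with probability $\delta$ and *dim* otherwise. After a bright move, the remaining moves of the round are *plain*. The densities are
$$\rho_{\rm dim}=\frac NW,\qquad \rho_{\rm bright}=1-\frac{(1-\delta)N}{\delta W},\qquad \rho_{\rm plain}=\delta .$$
Our parameters give $\rho_{\rm dim}\le\delta$ and $\rho_{\rm bright}\ge1/2$. Since $g$ is affine,
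$$(1-\delta)\,g(\rho_{\rm dim})+\delta\,g(\rho_{\rm bright})=g(\delta).\tag{3}$$
So the probability of holding a clue after the next move never depends on $N$.

At the lottery, the action is ignored and the round either *survives* or does not. The player has a clue afterwards exactly when the player had one before and the round survives. A round with a bright move survives with probability $1-\delta$. For a round whose moves are all dim, we use two rules.

- **Decoy rule.** The round survives with probability $\sigma(N)$.
- **True rule.** The round survives with probability $1-\delta$ if the player holds a clue at the lottery, or made a *find* during the round. A find is a move from no clue to a clue. Otherwise it survives with probability $\sigma(N)$.

The decoy rule ignores the player, so a table can implement it. It almost always ends the round without survival. Under the true rule, a player who follows the clues almost always keeps one. The two rules are nevertheless hard to tell apart, because a find is evidence that $N$ is large.

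Call a round *perfect* if all its moves are dim and the player holds a clue at its start and after every move.

**Lemma 5.2.** *Let $N\sim\nu$. Fix the starting clue state, the actions, the modes and the outcomes of the $K$ moves of a round that is not perfect. The joint probability of these outcomes and of survival is the same under both rules. The same holds for non-survival.*

*Proof.* The rules coincide unless all moves are dim and the player either made a find or holds a clue at the end. Since the round is not perfect, holding a clue at the end also implies a find.

In this case, let $p(N)$ be the probability of the outcomes given $N$. By (1), it is a constant times a product of $K$ affine functions of $N$. The find contributes the factor $N/W$, so $p(0)=0$. Equation (2) gives the claim for survival. Subtracting from $\mathbb E_\nu p(N)$ gives it for non-survival. ∎

In both constructions below, later rounds depend on a round's $N$ only through whether it survives. Multiplying over rounds and summing over the survival outcomes then gives (C1) for label sequences with no perfect round.

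We also need to know that decoys rarely have perfect rounds. Fix a path, and condition on the modes and hidden parameters. The rooms entered at different moves contain clues independently, each with probability equal to the density of its layer. Hence
$$\Pr(\text{a given round of a decoy is perfect along a fixed path})\le\delta^K.\tag{4}$$

### 5.2 Hardness with an Exact Critic

**Theorem 5.3.** *There are absolute constants $c,C>0$ such that the following holds whenever $A\ge2$ and $(AH)^C\le S\le A^H$. There is a finite family of Ex-BMDPs that share one endogenous MDP, and a class $\mathcal Q$ that is realizable for all of them, with $\log|\mathcal Q|\le CH\log S$. Every agent that uses*
$$T\le\exp\!\big(c\sqrt{H\log A\,\log S}\big)$$
*episodes has error at least $1/2$ on some member.*

*Proof.* We construct a disguised task, show that $Q^*$ does not depend on its hidden register, and verify (C1)–(C3).

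**Construction.** The player starts with a clue and plays $K$ rounds. As long as all earlier rounds have survived, each round draws a fresh $N\sim\nu$. After a round fails to survive, the label is *dark* for the rest of the episode, and there are no more clues. A final step pays $1$ if the player holds a clue.

At the start of round $j$, action $0$ *quits*. This pays
$$b_j=(K+1-j)K\delta,$$
makes the label dark, and ends all further rewards. Note that $b_{K+1}=0$.

The console records the last room entered, or that the player has quit. A label that is not dark shows the clue state and the mode of the latest move. The true label follows the true rule, and its register holds $N$ and whether a find has occurred in the round.

A decoy draws the parameters, modes, layers and lotteries in advance, using the decoy rule. After a surviving lottery, the same rooms hold clues as before it.

The horizon is $K(K+1)+1\le3K^2$. There are at most $(W+1)\cdot4(W+1)\cdot2(K+1)\le(W+1)^3$ endogenous states per step.

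**The optimal critic.** We use backward induction on $j$, treating the final step as the start of round $K+1$. The claim concerns a player who has not quit, at the start of round $j$. Without a clue, $V^*=b_j$, whether or not the label is dark. With a clue, $V^*$ equals a number $u_j$ depending only on $j$. This holds for $j=K+1$ with $u_{K+1}=1$.

Assume the claim for $j+1$. At the lottery of round $j$, the value without a clue is $b_{j+1}$, whatever the outcome. The value with a clue is $(1-\delta)u_{j+1}+\delta b_{j+1}$. A dark player who does not quit in round $j$ has value $b_{j+1}$.

For a player who is not dark, (3) shows that each move gives a clue with probability $g(\delta)$. Going backward through the moves, $Q^*$ therefore depends only on the time, the label and the action. Its maximum over actions depends only on the time and on whether a clue is held.

Finally, consider a player with no clue at the start of round $j$. This player finds one during the round with probability at most $K\delta$. Continuing is worth at most $b_{j+1}+K\delta=b_j$, so quitting is optimal. This completes the induction.

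It follows that $Q^*=q(t,y,\ell,a)$ for a fixed function $q$. Following the clues gives $J^*\ge(1-\delta)^K\ge7/8$.

**The three conditions.** Call a pair good if it has no perfect round and its final label is dark. Condition (C1) follows from Lemma 5.2. On good pairs the only reward is for quitting, and $b_1=K^2\delta\le1/8$. This gives (C2).

No path is exceptional. A round of a decoy that is not yet dark survives with probability at most $K\delta+4\delta\le5K\delta$. Together with (4), this bounds the probability of a pair that is not good by
$$K\delta^K+(5K\delta)^K\le(6K/D)^K\le\eta,$$
which gives (C3).

Apply Lemma 4.1, and let $\mathcal Q$ consist of the $m$ functions $q(t,y,\ell^j,a)$. This class is realizable. Every agent with $T+1\le D^{K/2}/32$ has error at least $7/8-3/8=1/2$ on some member. Appendix A.2, with $d=2$, converts this to the stated parameters. ∎

If $\xi$ is frozen at one value, these environments have at most $S$ observations per step, and tabular methods learn them in polynomially many episodes (Azar et al., 2017). By Section 3.1, they are also learnable with polynomially many samples using resets. Theorem 5.3 therefore separates online learning exponentially from both settings.

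### 5.3 Hardness with an Exact Representation

The label above determines $Q^*$, but it is not a bisimulation: the chance that a player without a clue goes dark depends on the register. We now remove dark labels. The player must then be able to find clues at all times, even after the decoy's trail has ended. We let the console supply these clues, and restart the trail when it does.

**Theorem 5.4.** *There are absolute constants $c,C>0$ such that the following holds whenever $A\ge2$ and $(AH)^C\le S\le A^H$. There are a finite family of Ex-BMDPs that share one endogenous MDP, a task MDP, and a class $\Phi$ with $\log|\Phi|\le CH\log S$. For each member, $\Phi$ contains a bisimulation onto the task. Every agent that uses*
$$T\le\exp\!\big(c\,(H\log A)^{1/3}(\log S)^{2/3}\big)$$
*episodes has error at least $1/2$ on some member.*

*Proof.* We define the task and its disguise, check that the true label is a bisimulation, and verify (C1)–(C3).

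**The task.** The state is the clue state. The player starts with a clue and plays $K^2$ rounds. Every move has density $\delta$, and at each lottery a clue is kept with probability $1-\delta$. A final step pays $1$ if the player holds a clue. There is no quitting. The horizon is $K^2(K+1)+1\le3K^3$, and $J^*\ge(1-\delta)^{K^2}\ge7/8$.

**The console.** The modes are now drawn by the console, so all labels share them. The console groups consecutive rounds into *trails*, the first of which starts in round $1$. If a round contains a bright move, its trail ends with that round and a new trail starts in the next.

If a trail completes $K$ rounds with no bright move, the console turns *quiet* at the last lottery of that trail. From then on it runs its own copy of the task, starting without a clue.

Before it turns quiet, the console records three things about the latest move: the first round of its trail, its mode, and the room entered. Other lotteries leave this record unchanged.

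**The true label.** The label is the clue state. During a trail it follows Section 5.1 with the true rule. The first round of a trail draws $N\sim\nu$. Each later round of the trail draws a fresh $N\sim\nu$ if the previous round survived, and has $N=0$ otherwise. We set $\sigma(0)=0$.

If the true label has no clue when the console turns quiet, it equals the console's copy from then on. Otherwise it follows the task independently of that copy. The register holds $N$, whether a find has occurred in the round, and which of these two cases applies. There are at most
$$(3K^2W+W+2)\cdot(W+1)\cdot4(K+2)\le(W+1)^3$$
endogenous states per step.

**The decoy.** Draw the rooms $p_t$. For each possible first round of a trail, independently run the decoy rule for $K$ dim rounds. This produces that trail's values of $N$ and its lottery outcomes for dim rounds.

For each time, trail and mode, draw a layer of the corresponding density, independently given these values and the $p_t$. For each round, trail and final mode other than dim, draw an independent lottery that survives with probability $1-\delta$. The console's record identifies the layer, the room and the lottery, so these choices define a table. Its initial entry is a clue. At quiet console states, it shows the console's copy of the task.

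Until the console turns quiet, the labels along any fixed path follow the same process as the true label, with the decoy rule in place of the true rule.

**Bisimulation.** Consider any reachable endogenous state. At a move within a trail, averaging over the console's next mode gives a clue with probability $g(\delta)$, by (3). This includes $N=0$: in that case the player has no clue until a bright move occurs, and the dim and bright densities are $0$ and $1$.

At a lottery, the true rule lets a player with a clue keep it with probability $1-\delta$, and a player without one stays without one. Once the console is quiet, both cases follow the task by definition. The reward depends only on the label. So the true label is a bisimulation onto the task.

**The three conditions.** Call a path exceptional if the console is not quiet at the final step. Each trail lasts at most $K$ rounds, so an exceptional path contains at least $K$ bright moves. There are $K^3$ moves in all. Under any policy, the probability of an exceptional path is therefore at most $(K^3\delta)^K\le\eta$.

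Call a pair good if its path is not exceptional, no round of any trail is perfect, and the label has no clue just before the lottery that turns the console quiet.

Up to that lottery, (C1) follows from Lemma 5.2, since the two rules coincide in rounds with $N=0$. After it, the true label and the decoy both equal the console's copy.

On good pairs of positive likelihood, the reward is that of the copy. We take this as $r^0$, with $r^0=0$ when the console is not quiet. The copy starts without a clue and finds one with probability at most $K^3\delta\le1/8$. This gives (C2).

Now fix a non-exceptional path. For the decoy to hold a clue just before the console turns quiet, the first $K-1$ rounds of the last trail must survive, and the last room entered must contain a clue. This has probability at most $(4\delta)^{K-1}\delta$. Together with (4), the probability of a pair that is not good is at most
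$$K^2\delta^K+(4\delta)^K\le(8/D)^K\le\eta,$$
which gives (C3).

Apply Lemma 4.1, and let $\Phi$ consist of the $m$ maps $x\mapsto\ell^j$. Every agent with $T+1\le D^{K/2}/32$ has error at least $1/2$ on some member. Appendix A.2, with $d=3$, completes the proof. ∎

## 6. A Matching Upper Bound

The exponent in Theorem 5.3 cannot be improved by more than a constant factor.

**Theorem 6.1.** *For $A\ge2$, every finite class $\mathcal Q$ and every $\varepsilon\in(0,1)$, there is an agent with error at most $\varepsilon$ on every Ex-BMDP for which $\mathcal Q$ is realizable. It uses at most*
$$\mathrm{poly}(S,A,H,1/\varepsilon)\cdot\exp\!\Big(4\sqrt{H\log A\,\log(8SH/\varepsilon)}\Big)\cdot\log(2|\mathcal Q|)$$
*episodes.*

The proof is in Appendix A.3. It follows all candidate critics at once, using importance weights. Over a block of $k$ steps, these weights grow by about $A^k$. Given the TV, only $S$ states are possible at the end of the block, so averaging reduces this growth to about $S$. Balancing $A^k$ against $S^{H/k}$ gives the bound.

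In the parameter range of Theorem 5.3, for fixed $\varepsilon<1/2$ and classes with $\log|\mathcal Q|\le CH\log S$, the minimax number of episodes is therefore
$$\exp\!\Big(\Theta\big(\sqrt{H\log A\,\log S}\big)\Big).$$

## 7. Conclusion

Reward shaping can keep a noisy TV from changing the optimal policy. It cannot keep the TV from making that policy exponentially harder to find, even when the agent can represent the exact critic or the exact task state. A polynomial guarantee for any IM method must use something more, such as resets, a class closed under Bellman backups, or restrictions on the noise.

Our lower bounds are worst-case statements, and our upper bound does not address computation. Two questions remain. For bisimulation classes, the power of $H$ in the exponent lies between $1/3$ and $1/2$. Our results also do not settle the case where the decoder class recovers the entire endogenous state, including parts that have no effect on reward.

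## A. Additional Proofs

### A.1 Proof of Lemma 5.1

Interpolate at the nodes $D^2j^2$ for $j=0,\dots,K$. Every polynomial $p$ of degree at most $K$ with $p(0)=0$ satisfies
$$p(1)=\sum_{j=1}^K\lambda_j\,p(D^2j^2),\qquad \lambda_j=\frac1{D^2j^2}\prod_{\substack{1\le i\le K\\ i\ne j}}\frac{1-D^2i^2}{D^2(j^2-i^2)} .$$
The coefficients satisfy
$$|\lambda_j|\le\frac1{D^2j^2}\prod_{\substack{1\le i\le K\\ i\ne j}}\frac{i^2}{|j^2-i^2|}=\frac1{D^2j^2}\cdot\frac{2(K!)^2}{(K-j)!\,(K+j)!}\le\frac2{D^2j^2}.$$

Let $\omega$ be the signed measure with mass $\lambda_j$ at $D^2j^2$ and mass $-1$ at $1$. It integrates each such $p$ to zero. Its positive part $\omega_+$ has total mass at most $4/D^2$, and its negative part $\omega_-$ has total mass at least $1$. Define
$$\nu=\frac1Z\Big(\frac{\omega_+}{\delta}+\frac{\omega_-}{1-\delta}\Big),$$
where $Z\ge1$ is the normalizing constant. Let $\sigma$ be the indicator of the support of $\omega_+$.

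Then $\nu(N)\,\big(\sigma(N)-(1-\delta)\big)=\omega(N)/Z$ for every $N$, which gives (2). Also $\mathbb E_\nu\sigma(N)\le(4/D^2)/\delta=4\delta$. ∎

### A.2 Choice of Parameters and Small Action Sets

The constructions have $W+1$ actions, at most $(W+1)^3$ states per step, and horizon at most $3K^d$, where $d\in\{2,3\}$. Given $A,S,H$, set
$$L=\Big\lfloor\frac{\log S}{4\log A}\Big\rfloor,\qquad W=A^L-1,\qquad D=\lfloor W^{1/4}\rfloor,\qquad K=\Big\lfloor\Big(\frac H{3L}\Big)^{1/d}\Big\rfloor .$$
For large enough $C$, the condition $S\ge(AH)^C$ gives $A^L\ge S^{1/5}$ and
$$D\ge S^{1/21}\ge(2H)^6\ge(2K)^6.$$
The condition $S\le A^H$ gives $H/L\ge4$. Hence $K\ge1$ and $K\ge\frac12(H\log A/\log S)^{1/d}$.

Replace each step by $L$ steps in which the agent types its action in base $A$. Add the typed prefix to the state and to the observation, which are otherwise unchanged until the last digit. The original reward and transition occur at the last digit. Pad the horizon to $H$ with steps that have no effect.

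The result is an Ex-BMDP with at most $(W+1)^4\le S$ states per step. Its optimal Q-value is the maximum of the original one over all completions of the typed digits, so each critic converts to a single new critic. A bisimulation together with the prefix is a bisimulation onto the typed version of the task.

The original interface can simulate the typed one, so the lower bound carries over. It applies whenever $T+1\le D^{K/2}/32$, and
$$\log D^{K/2}\ge\tfrac1{84}\,(H\log A)^{1/d}(\log S)^{1-1/d}\ge\tfrac1{84}\log S .$$
For large $C$, this covers the ranges of $T$ in Theorems 5.3 and 5.4.

Finally, the original construction has at most $S^{2H}$ paths. So $m\le1+2HD^{K/2}\log S$, which gives $\log m\le CH\log S$. ∎

### A.3 Proof of Theorem 6.1

For a fixed $T$, there are finitely many deterministic agents that output deterministic policies. By the minimax theorem, it suffices to attain expected error $\varepsilon$ under each finitely supported prior on environments. Assign to each environment an element $f\in\mathcal Q$ equal to its $Q^*$. Write $V_f$ for the maximum of $f$ over actions and $\pi_f$ for a fixed greedy policy. Set
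$$\tau=\frac{\varepsilon}{8H},\quad B=\frac S\tau,\quad k=\Big\lceil\sqrt{\frac{H\log B}{\log A}}\Big\rceil,\quad U=A^kB^{\lceil H/k\rceil},\quad \zeta=\frac{\varepsilon}{16HU}.$$

Given the current posterior, let $\mu$ be the law of $f$. Let $\bar P^\pi$ be the posterior law of an episode under $\pi$, and let $P_f^\pi$ be this law conditioned on $f$. The next lemma says that if no policy is informative about $f$, then some policy is already good.

**Lemma A.1.** *If $\sum_f\mu(f)\,\mathrm{TV}(P^\pi_f,\bar P^\pi)\le\zeta$ for every $\pi$, then some policy has posterior expected error at most $\varepsilon/2$.*

*Proof.* We construct the policy forward in time. It maintains weights $w(f)\ge0$ that depend on the history and satisfy $\sum_f\mu(f)w(f)\le1$. Initially $w\equiv1$.

Unless stated otherwise, expectations are taken over an environment drawn from the posterior and an episode of this policy. We track
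$$\Psi_t=\mathbb E\sum_f\mu(f)\,w(f)\,V_f(x_t),\qquad \Psi_H=0 .$$
The sum inside the expectation always lies in $[0,1]$. The hypothesis gives $\Psi_0\ge\mathbb EJ^*-\zeta$.

Split time into blocks of $k$ steps, numbered from $0$. We maintain $w\le B^j$ at the start of block $j$.

**Acting.** At $x_t$, choose action probabilities satisfying
$$\pi(a)\ge\sum_f\mu(f)\,w(f)\,\mathbf 1\{\pi_f(x_t)=a\}.$$
After drawing $a_t$, multiply $w(f)$ by $\mathbf 1\{\pi_f(x_t)=a_t\}/\pi(a_t)$. This preserves both $\Psi_t$ and the bound on $\sum_f\mu(f)w(f)$.

If the product of the probabilities of the actions taken in the current block falls below $\tau A^{-k}$, set all weights to zero at once. The reciprocal of this product over the whole block has expectation at most $A^k$. By Markov's inequality, the truncation occurs with probability at most $\tau$, so it lowers $\Psi$ by at most $\tau$ per block. The remaining weights are at most $B^jA^k/\tau\le U$.

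**Transitions.** Now $w(f)$ is nonzero only if $a_t=\pi_f(x_t)$. By the Bellman equation, the variable
$$w(f)\,\big(r_t+V_f(x_{t+1})-V_f(x_t)\big)$$
has mean zero under $P_f^\pi$, where $V_f=0$ at time $H$. It lies in $[-U,2U]$. Changing measure to $\bar P^\pi$ and averaging over $f$ shows that the transition lowers $\Psi$ by at most $\mathbb Er_t+3U\zeta$.

**Averaging.** Suppose block $j$ ends on reaching $x_t$, with $t<H$. Let $\mathcal G$ be generated by the environment, the whole exogenous sequence, and the history through the first observation of the block. Each update of $w(f)$ has conditional mean at most its previous value, so $\mathbb E[w(f)\mid\mathcal G]\le B^j$.

Let $p(s)=\Pr(s_t=s\mid\mathcal G)$, and let $E$ be the event that $p(s_t)\ge1/B$. There are at most $S$ states, so $\Pr(E^c)\le\tau$. Given $\mathcal G$ and $s_t$, the observation $x_t$ is independent of the weights. On $E$ we therefore have
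$$\mathbb E[w(f)\mid\mathcal G,s_t,x_t]\le B^j/p(s_t)\le B^{j+1}.$$

Replace $w(f)$ by $\mathbb E[w(f)\mathbf 1_E\mid x_t]$. This is a known function of $x_t$, since it depends only on the posterior and on the policy defined so far. The new weights are at most $B^{j+1}$ and still satisfy $\sum_f\mu(f)w(f)\le1$. The replacement lowers $\Psi_t$ by at most $\tau$.

Summing all the losses gives
$$\mathbb E\sum_t r_t\ge\mathbb EJ^*-\zeta-3HU\zeta-2H\tau\ge\mathbb EJ^*-\varepsilon/2 .\qquad∎$$

We can now define the agent. If some policy violates the hypothesis of Lemma A.1, the agent plays it for one episode and updates the posterior. Otherwise it stops and outputs the policy from the lemma.

By Pinsker's and Jensen's inequalities, each episode played gives at least $2\zeta^2$ nats of information about $f$ in conditional expectation. The total information is at most $\log|\mathcal Q|$. So the expected number of episodes is at most $\log|\mathcal Q|/(2\zeta^2)$.

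Stop the agent after $T=\lceil\log(2|\mathcal Q|)/(\varepsilon\zeta^2)\rceil$ episodes, with an arbitrary output if it has not finished. By Markov's inequality, this adds at most $\varepsilon/2$ to the error. Finally,
$$\log U\le2\sqrt{H\log A\,\log B}+\log(AB),$$
which gives the stated bound on $T$. ∎
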